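\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\def\var{{\rm var}}
\def\ARE{{\rm ARE}}
\def\K{\mathcal K}
\def\G{\mathcal G}
\def\D{\mathcal D}
\def\hat{\widehat}
\def\eps{\varepsilon}

\title{Admissible Robust Tests for Treatment Effect in Survival Analysis under Covariate-Adaptive Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two kinds of robust test are used in survival trials with covariate-adaptive randomization. The score test from a working Cox model is efficient when the model is correct, and the log-rank test adjusted for baseline covariates has a guaranteed gain without any model. We determine when these tests can be improved. We assume equal allocation and treatment-independent censoring, and consider local alternatives in which treatment shifts the failure time on an unknown time scale common to all patients. These alternatives include every Cox model with omitted or mis-modelled baseline covariates. Under a smoothness condition, we prove that the robust score test is asymptotically admissible if and only if its working model is correct. The adjusted log-rank test is inadmissible whenever the observed hazard depends on the covariates, however well the baseline adjustment is done. We characterize admissibility by a convex cone of scores and construct, from either test, a data-driven admissible test that is at least as powerful against all of these alternatives. A closed-form version adds a single regressor to the adjusted log-rank test and keeps the same guarantee. In a correct Cox model with a weak stratum effect and covariate-independent censoring, it reduces the efficiency loss relative to the Cox score test from second to fourth order in that effect, and no score test with the guarantee has a loss of smaller order.
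\end{abstract}

\section{Introduction}

Clinical trials with a survival outcome are commonly randomized within strata or by minimization, and then analysed with a log-rank test or a Cox model. Under simple randomization, the Cox score test can be made valid regardless of whether the model is correct (Lin and Wei, 1989; Kong and Slud, 1997; DiRienzo and Lagakos, 2001). Ye and Shao (2020) showed that this test and the log-rank test become conservative under covariate-adaptive randomization, and they restored the level by calibration. They also proved that the calibrated score test $T_{CS}$ is more efficient than the calibrated log-rank test $T_{CL}$ when the working model is correct. Their simulations show that a wrong model can reverse the order, and they left the comparison under misspecification open.

Much of the later work has improved the log-rank test. Following Lu and Tsiatis (2008), Ye, Shao and Yi (2024) regress the log-rank scores on baseline covariates and obtain a guaranteed efficiency gain under all common designs. Recent refinements concern prognostic scores (Zhou et al., 2026), balancing weights (Zhang et al., 2026) and small samples (Krotka and Magirr, 2026). To first order, each subtracts a function of the baseline covariates from the log-rank score, and the best such function is the conditional mean. Even this leaves a gap to the Cox score test. An analyst must therefore choose between a guarantee and full efficiency in a model, without knowing whether either test uses the covariates as well as it could.

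To ask whether a test can be improved, one needs a class of alternatives. Against all local alternatives the question is empty, because a centred score is optimal in its own direction. Within one Cox model the question ignores misspecification. We take the alternatives in which treatment shifts the failure time on some unknown time scale, the same for all patients, and we leave the effect of measured and unmeasured covariates unrestricted. The class contains Cox models with arbitrary omitted covariates, as well as accelerated failure time, proportional odds and linear transformation models with finite Fisher information.

For this class, and under the null hypothesis and censoring conditions of Ye and Shao (2020), we make three contributions.

First, we identify all directions in which such a treatment can move the observed data. Under a smoothness condition they fill a convex cone that is determined by the null distribution. A test whose score has positive drift is admissible, among all valid tests, exactly when its score lies in the cone. It follows that $T_{CS}$ is admissible only if its working model is correct, that is, only when its robustness was not needed. It also follows that every baseline-adjusted log-rank test is inadmissible as soon as the observed hazard depends on the covariates.

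Second, we construct the improvements. An estimated projection onto the cone turns either test into an admissible one that is at least as powerful against every alternative in the class. A closed-form version uses one new regressor, which compares each patient's risk score with the risk scores of the patients he or she outlived. The regressor is computed from outcomes, yet treatment does not shift its mean to first order.

Third, we find the cost of a guarantee. When calibration matters, no test can have the power of the Cox score test in a correct model and also be as powerful as $T_{CL}$ in all Cox models with omitted covariates. For a weak stratum effect and covariate-independent censoring, however, the unavoidable loss is only of fourth order, and the closed-form test attains that order.

The loss caused by omitting covariates from a Cox model was studied by Lagakos and Schoenfeld (1984). Our alternatives are rank preserving in the sense of Robins and Tsiatis (1991). Athey et al.\ (2023) exploit a known form of the quantile treatment effect for uncensored outcomes. The closest work we know is Dandl and Hothorn (2025), who gain precision by assuming that outcome and covariates have the same Gaussian copula in both arms. We assume no form for the copula, and the validity of our tests does not depend on the class of alternatives. Complete class theorems for cones of alternatives are classical in finite dimensions (Eaton, 1970); the work here is to find the cone and to estimate the projection.

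Section 2 describes the designs, tests and alternatives. Section 3 contains the theory and the new tests, Section 4 gives numerical values of the efficiencies, and Section 5 lists the conclusions and their limits. Proofs are in the Appendix.

\section{Design and Hypothesis Testing}

\subsection{Design}

Let $V_i$ contain all measured and unmeasured baseline covariates of patient $i$, $i=1,\dots,n$. The measured part is $W_i\in\mathbb R^d$, and the stratum $Z_i$ is a function of $W_i$ with finitely many levels. Let $I_i\in\{0,1\}$ be the treatment indicator, and put $\eps_i=2I_i-1$ and $D_n(z)=\sum_{i:Z_i=z}\eps_i$. The design specifies the law of the $I_i$'s given the $Z_i$'s. We require only the following property.
\begin{description}
\item (D0) $D_n(z)/n\to0$ in probability for every $z$.
\end{description}
It holds for simple randomization, for stratified permuted block, biased coin and urn designs, and for Pocock and Simon's minimization (Hu and Zhang, 2020).

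\subsection{Hypothesis testing}

Let $X^*_{ij}$ and $C_{ij}$ be the potential failure and censoring times under treatment $j$. Patients are independent and identically distributed, failure times have densities given $V_i$, and follow-up ends at $\tau$, so that $0<C_{ij}\le\tau$. We observe $I_i$ and $O_i=(X_i,\delta_i,W_i)$, where $X_i$ is the smaller of the two times under the assigned treatment and $\delta_i$ indicates a failure. Throughout we assume (D0) and the three conditions of Ye and Shao (2020).
\begin{description}
\item (C1) Given the $Z_i$'s, the assignments are independent of all covariates and potential times.
\item (C2) $X^*_{ij}$ and $C_{ij}$ are independent given $V_i$.
\item (C3) $C_{i0}$ and $C_{i1}$ have the same law given $V_i$.
\end{description}
The null hypothesis $H_0$ is that $X_{i0}^*$ and $X_{i1}^*$ have the same law given $V_i$. Under $H_0$ the $O_i$'s are independent with a common law $P$, which we call the null law. We assume $P(X=\tau)>0$ and $P(\delta=1)>0$. A test is valid if its rejection probability under $H_0$ has upper limit at most $\alpha$.

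Expectations and the norm $\|\cdot\|$ of $L^2(P)$ refer to $P$, and $\|\cdot\|_n$ is the empirical norm. Put $Y(t)=1(X\ge t)$ and $N(t)=\delta1(X\le t)$. For bounded $k$, define
\[
F(t)=E N(t),\qquad F_k(t)=E\{k(W)N(t)\},\qquad e_k=dF_k/dF .
\]
Thus $e_k(t)$ is the mean of $k(W)$ among patients who fail at time $t$.

The working hazard is $\lambda_0(t)\exp\{\theta I+\beta'x(W)\}$ with $x$ bounded. We assume that the partial likelihood estimator $\hat\beta$ computed at $\theta=0$ converges to some $\beta_*$ (Struthers and Kalbfleisch, 1986). Put $r=\exp\{\beta_*'x(W)\}$ and
\[
M=\delta-r\Lambda_*(X),\quad d\Lambda_*=\frac{dF}{E(rY)};\qquad
L=\delta-\Lambda(X),\quad d\Lambda=\frac{dF}{EY}.
\]
These are the limits of the Cox martingale residuals $\hat M_i$ and the log-rank scores $\hat L_i$. Note that $L$ is $M$ with $x\equiv0$.

More generally, consider scores $\hat\psi_i$ that depend only on $O_i$ and the unordered sample $\{O_1,\dots,O_n\}$. They have \emph{limit} $\psi\in L^2(P)$ if $\|\hat\psi-\psi\|_n\to0$ in probability under $H_0$. Let $\hat\psi_i^\circ$ be $\hat\psi_i$ minus the sample mean of its stratum, and let $\psi^\circ=\psi-E(\psi\mid Z)$. The associated \emph{score test} rejects when $|T|>z_{\alpha/2}$, where
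\begin{equation}\label{T}
T=\sum_{i=1}^n\eps_i\hat\psi_i^\circ\Big/\Big\{\sum_{i=1}^n(\hat\psi_i^\circ)^2\Big\}^{1/2}.
\end{equation}
Permuting the assignments within strata gives a version with exact level (cf.\ Gail et al., 1988; Bugni et al., 2018).

When $D_n(z)=o_p(n^{1/2})$, the calibrated tests of Ye and Shao (2020) are asymptotically equivalent to (\ref{T}) with scores $\hat M_i$ and $\hat L_i$. We write $T_{CS}$ and $T_{CL}$ for these two statistics under every design. The test of Ye, Shao and Yi (2024) is equivalent to a score test with limit $L-k(W)$, where $k$ is linear in their regressors. The stratified log-rank test has limit $M_S=\delta-\Lambda_Z(X)$, where $\Lambda_z$ is $\Lambda$ computed in stratum $z$.

\subsection{Alternatives and admissibility}

A \emph{time-scale model} consists of a law for $(X^*,C,V)$, with $X^*$ and $C$ independent given $V$, and an increasing homeomorphism $H:(0,\infty)\to\mathbb R$. We require that $H(X^*)$ has, given $V$, an absolutely continuous density $q(\cdot\mid V)$ with $E\int q'^2/q<\infty$. In arm $j$, the joint law of the covariates and the two times is that of $(X_j^*,C,V)$, where
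\begin{equation}\label{model}
H(X_j^*)=H(X^*)-\theta(j-1/2).
\end{equation}
The effect is split between the arms so that the pooled data follow the null law to first order. The \emph{score} of the model is
\[
s=E\big[(q'/q)\{H(X^*)\mid V\}\,\big|\,O\big].
\]

The main example is a \emph{Cox model with omitted covariates}, which has hazard
\begin{equation}\label{omit}
\lambda_0(t)\,\varrho(V)\,e^{\theta(j-1/2)} .
\end{equation}
Here $\varrho>0$ is arbitrary, and $\Lambda_0=\int\lambda_0$ increases strictly to infinity. Then $H=\log\Lambda_0$, $q$ is a Gumbel density and $\|s\|\le1$. The choice $H=\log$ gives accelerated failure time models.

Many time-scale models share one null law, since $H$ cannot be seen when $\theta=0$. Fix $P$ and the design, and let $\theta=\gamma/\sqrt n$. A valid test \emph{dominates} another if its limiting power is at least as large for every time-scale model with null law $P$ and every $\gamma$, and is larger at least once. Lower limits are used if limits do not exist. A valid test is \emph{admissible} if no test dominates it. The competitors need not be score tests, and they may use knowledge of $P$.

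\section{Theory and Methods}

\subsection{Asymptotics of score tests}

\begin{theo}\label{t1}
Let the scores have limit $\psi$ with $\psi^\circ\ne0$. Under $H_0$,
\[
T=n^{-1/2}\sum_{i=1}^n\eps_i\psi^\circ(O_i)/\|\psi^\circ\|+o_p(1)\xrightarrow{D}N(0,1).
\]
In a time-scale model with score $s$ and $\theta=\gamma/\sqrt n$, $T\xrightarrow{D}N\{\gamma E(\psi s)/(2\|\psi^\circ\|),1\}$.
\end{theo}

We call $E(\psi s)$ the \emph{drift} of $\psi$. Pitman's efficacy is $\gamma^2{\rm eff}(\psi)$, where
\begin{equation}\label{eff}
{\rm eff}(\psi)=\{E(\psi s)\}^2/(4\|\psi^\circ\|^2).
\end{equation}
Under simple randomization or an urn design, the numerators of Ye and Shao's calibrated tests contain the further term $\sum_zD_n(z)E(\psi\mid Z=z)$. It is a function of the strata and assignments alone, and it adds variance but no drift. It therefore suffices to improve on the centred statistics (\ref{T}).

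Although $s$ depends on $H$ and on the unmeasured covariates, it obeys restrictions that depend only on $P$. For $\psi\in L^2(P)$ put $A_\psi(t)=-E\{\psi Y(t)\}$. Let $\K$ be the set of $\psi$ with the following properties.
\begin{description}
\item (K1) $E(\psi\mid W)=0$.
\item (K2) $A_\psi\ge0$ and, for every bounded $k$, $E\{\psi k(W)Y(t)\}=-A_\psi(t)e_k(t)$ for $F$-almost all $t$.
\item (K3) $\psi\le0$ almost surely on $\{\delta=0\}$.
\end{description}
Then $\K$ is a closed convex cone. Call $\psi$ \emph{directional} if its drift is positive in every time-scale model with null law $P$.

\begin{lemm}\label{l1}
The score of every time-scale model with null law $P$ belongs to $\K$. The functions $M$, $L$ and $M_S$ are directional.
\end{lemm}

Property (K1) says that treatment does not change baseline covariates, which is why baseline adjustment causes no loss of drift. Property (K2) is an additional restriction. A small change of time scale removes from the risk set at time $t$ only patients who were about to fail, and the covariates of such patients are observed. No assumption on how censoring depends on $V$ is needed for this.

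\subsection{Constructing improved tests}

By (K2), the variable
\begin{equation}\label{R}
R=\int_0^\tau Y(t)\{r-e_r(t)\}\,d\Lambda_*(t)
\end{equation}
is orthogonal to $\K$, whether or not the working model is correct. It can thus be used in the same way as a baseline covariate. With $\hat r_i=\exp\{\hat\beta'x(W_i)\}$, its estimator needs no smoothing:
\begin{equation}\label{Rhat}
\hat R_i=\sum_{j:\ \delta_j=1,\ X_j\le X_i}\frac{\hat r_i-\hat r_j}{\sum_{l=1}^nY_l(X_j)\hat r_l}.
\end{equation}

Let $B$ be a vector consisting of the stratum indicators and any other bounded functions of $W$. Regress $\hat L_i$ on $(B_i,\hat R_i)$ by least squares, ignoring treatment, and insert the residuals in (\ref{T}). Call the resulting statistic $T_{RL}$. Starting from $\hat M_i$ gives $T_{RS}$.

\begin{theo}\label{t2}
Let $\psi$ be $L$ or $M$, and suppose that $\psi$, $R$ and the components of $B$ are linearly independent in $L^2(P)$. Let $\rho$ be the partial correlation of $\psi$ and $R$ given $B$. Then $T_{RL}$, respectively $T_{RS}$, is valid. In every time-scale model, its efficacy is $1/(1-\rho^2)$ times that of the test adjusted for $B$ alone.
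\end{theo}

In particular, $T_{RL}$ is at least as efficient as $T_{CL}$ and as the test of Ye, Shao and Yi (2024) with the same baseline regressors. The factor $1/(1-\rho^2)$ is the same for all alternatives in the class, and it can be estimated from blinded data.

\subsection{Admissibility}

We next show that (K1)--(K3) are the only restrictions. This needs a smoothness condition, which may be checked after any increasing change of the time variable.
\begin{description}
\item (S) Given $W$, failure and censoring have cause-specific hazards $\lambda(t\mid W)$ and $\mu(t\mid W)$ on $[0,\tau)$. Uniformly in $W$, both are bounded, and $\lambda$ is bounded away from zero and Lipschitz in $t$.
\end{description}

\begin{theo}\label{t3}
Assume (S).
\begin{itemize}
\item[(a)] $\K$ is the closure of the set of scores of time-scale models with null law $P$.
\item[(b)] A score test with directional limit $\psi$ is admissible if and only if $\psi^\circ\in\K$.
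\item[(c)] Suppose that there is no censoring before $\tau$, and that $P$ is the null law of a model (\ref{omit}) with $\Lambda_0(t)=t$ in the time variable of (S). Then (b) remains true when the alternatives are restricted to Cox models with omitted covariates.
\end{itemize}
\end{theo}

With censoring before $\tau$, part (a) uses the freedom given by (C2) for censoring to depend on unmeasured covariates. Part (c) shows that the size of the cone is not due to unusual alternatives: without early censoring, omitted covariates in a Cox model already generate all of it.

The natural improvement of $\psi$ is its projection $\psi^*$ onto $\K$. To estimate it, write $F_w$ for $F_k$ with $k(W)=1(W\le w)$, the inequality being componentwise. Let $\D$ consist of the functions
\begin{equation}\label{dict}
\begin{gathered}
\pm1(W\le w),\qquad \pm\{1(W\le w)F(X\wedge u)-F_w(X\wedge u)\},\\
-Y(u),\qquad -(1-\delta)1\{(X,W)\in J\},
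\end{gathered}
\end{equation}
for all $u$ and $w$ and all rectangles $J$. We show in the Appendix that $\K$ is the set of functions having non-negative inner product with every member of $\D$.

Replace $F$ and $F_w$ in (\ref{dict}) by their empirical versions. Minimize $\|\hat\psi+\hat g\|_n$ over all combinations $\hat g$ of the resulting functions whose coefficients are non-negative and sum to at most $b_n$. This is a finite quadratic program with a unique fitted vector $\hat\psi^*=\hat\psi+\hat g$. Let $T^*$ be the statistic (\ref{T}) with these scores. Constrained fitting over indicator functions is borrowed from the highly adaptive lasso (van der Laan, 2017).

\begin{theo}\label{t4}
Let $\hat\psi$ have a directional limit $\psi$, let $P$ be the null law of some time-scale model, and let $b_n\to\infty$ with $b_n=o(n^{1/4})$.
\begin{itemize}
\item[(a)] The scores $\hat\psi^*$ have limit $\psi^*\ne0$, and $T^*$ is valid.
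\item[(b)] Let $\psi_1=\psi-k(W)-cR$, for any square integrable $k$ and any constant $c$. In every time-scale model with null law $P$,
\begin{equation}\label{gain}
{\rm eff}(\psi^*)\ \ge\ \Big(1+\frac{\|\psi_1^\circ-\psi^*\|^2}{\|\psi^*\|^2}\Big)\,{\rm eff}(\psi_1).
\end{equation}
\item[(c)] Under (S), $T^*$ is admissible.
\end{itemize}
\end{theo}

One test, which does not depend on $P$, therefore improves on all baseline adjustments of $\psi$ at once. If $\psi_1^\circ\notin\K$, the improvement is strict for every alternative in the class. It remains to decide when the usual scores lie in $\K$. Under (S) put $\lambda_*=\Lambda_*'$, and say that the working model is \emph{correct} if $\lambda(t\mid W)=r\lambda_*(t)$.

\begin{theo}\label{t5}
Assume (S), and let $k(W)$ be square integrable.
\begin{itemize}
\item[(a)] A score test with limit $M-k(W)$ is admissible if and only if the working model is correct and $k(W)$ is a function of $Z$. In particular, $T_{CS}$ is admissible if and only if the working model is correct.
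\item[(b)] If $\lambda(t\mid W)$ depends on $W$, then every score test with limit $L-k(W)$ is inadmissible.
\item[(c)] The stratified log-rank test is admissible if and only if $\lambda(t\mid W)$ is the product of a function of $t$ and a function of $Z$.
\end{itemize}
In each inadmissible case, the test is dominated by the admissible test $T^*$ built from $\hat M$, $\hat L$ or $\hat M_S$, respectively.
\end{theo}

Part (b) includes the ideal choice $k(W)=E(L\mid W)$. It applies whenever $E(L\mid W)\ne0$, and hence whenever calibration or baseline adjustment of the log-rank test is of any use.

\subsection{Asymptotic relative efficiency}

Suppose now that the working Cox model is the true model and that censoring is independent of failure given $W$. Then $s=M$, and $T_{CS}$ is efficient. Let $\ARE(T)$ be the efficacy of $T$ in this model divided by that of $T_{CS}$. Define
\[
v(t)=\frac{\var(r\mid X\ge t)}{\{E(r\mid X\ge t)\}^2},\qquad v=\sup_{t\le\tau}v(t).
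\]

\begin{theo}\label{t6}
In this setting the following statements hold.
\begin{itemize}
\item[(a)] Under the conditions of Theorem \ref{t2}, $\ARE(T_{RL})\ge1-2v^2$. The same bound holds for $T^*$ built from $\hat L$.
\item[(b)] Let $E(L\mid Z)\ne0$. If a valid test has the limiting power of $T_{CS}$ in the true model for all $\gamma$, then it is less powerful than $T_{CL}$ in some Cox model with omitted covariates and the same null law.
\item[(c)] Let $\Lambda_0(t)=t$ and $r=e^{bU}$, where $U$ is a non-constant function of $Z$ with mean zero, and let $C$ have a fixed law and be independent of $W$. As $b\to0$,
\[
1-\ARE(T_{CL})=b^2\,\var(U)\,\var(X)/E\delta+O(|b|^3),
\]
with $\var(X)$ and $E\delta$ evaluated at $b=0$, whereas the bound in (a) is $1-O(b^4)$. Moreover, there is a $c>0$ such that, for all small $b\neq 0$, every score test that is at least as efficient as $T_{CL}$ in all Cox models with omitted covariates and the same null law has
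\[
1-\ARE\ge cb^4.
\]
\end{itemize}
\end{theo}

Ye and Shao (2020) attribute the gap between $T_{CL}$ and $T_{CS}$ to two different mechanisms: the design lowers the variance of the numerator, and modelling raises its mean. Theorem \ref{t6} shows that, up to fourth order, the gain from modelling is also available as a reduction of variance, and in that form it is guaranteed.

\section{Numerical Results}

The numbers below are evaluations of the formulas in Section 3. They are not simulations.

If the largest value of $r$ is at most $h$ times the smallest, then $v\le(h-1)^2/(4h)$ by Kantorovich's inequality. Theorem \ref{t6}(a) then gives $\ARE(T_{RL})\ge0.996$ for $h=1.5$ and $\ARE(T_{RL})\ge0.968$ for $h=2$, for any censoring distribution allowed there.

Next take the setting of Theorem \ref{t6}(c) with $C=\tau$, and let $p=E\delta$ at $b=0$. Then $EX=p$ and $EX^2=2\{p+(1-p)\log(1-p)\}$. The table gives the coefficient of $b^2\var(U)$ in $1-\ARE$. For the ordinary log-rank test under simple randomization, this coefficient is $EX^2/p$, by the same expansion without centring.

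\begin{center}
\begin{tabular}{lcccc}\hline
 & $p=0.2$ & $p=0.5$ & $p=0.8$ & $p\to1$\\\hline
log-rank test, simple randomization & 0.215 & 0.614 & 1.195 & 2\\
$T_{CL}$, or the best baseline adjustment & 0.015 & 0.114 & 0.395 & 1\\
$T_{RL}$ & 0 & 0 & 0 & 0\\\hline
\end{tabular}
\end{center}

With few events, baseline adjustment already recovers most of the loss. With nearly complete follow-up it recovers half, and $T_{RL}$ recovers the rest.

For a strong covariate, let $r$ be standard exponential and $\Lambda_0(t)=t$, with no censoring. This limiting case lies outside our boundedness assumptions and only illustrates formula (\ref{eff}). Here $\Lambda(t)=\log(1+t)$, $R=rX-2\Lambda(X)$, $\|L\|=\|M\|=1$ and $E(LM)=1/2$. Also
\[
\var\{E(L\mid r)\}=\int_0^\infty\!\!\int_0^\infty\frac{dt\,du}{(1+t)(1+u)(1+t+u)}-1=\frac{\pi^2}6-1 .
\]
The relative efficiency is thus $0.25$ for the log-rank test, and $1/\{4(2-\pi^2/6)\}=0.704$ after the best baseline adjustment. Since $L-R/2=(M+1)/2$, adjusting for $R$ raises it to $1$.

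\section{Conclusions}

The following conclusions hold under (C1)--(C3) and (D0), against local time-scale alternatives.
\begin{itemize}
\item[(1)] Baseline adjustment does not exhaust the efficiency that can be gained without a model. The regressor (\ref{Rhat}) gives a further guaranteed gain, with the same formula for every design.
\item[(2)] Under (S), the robust score test, the adjusted log-rank test and the stratified log-rank test are admissible only in the cases listed in Theorem \ref{t5}. In all other cases $T^*$ dominates them.
\item[(3)] When $E(L\mid Z)\neq0$, a guarantee over $T_{CL}$ is incompatible with exact Cox efficiency. The closed-form test keeps the guarantee and loses at most $2v^2$ in a correct model.
\item[(4)] The guarantees do not cover effects that act on different time scales in different patients, and against such effects the new tests can be less powerful. The results are asymptotic and pointwise in $P$, and no rate of convergence is proved for $T^*$.
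\item[(5)] Validity rests on $H_0$ and (C3). The test of Ye, Shao and Yi (2024) is also valid under a marginal null hypothesis and under some treatment-dependent censoring. We make no such claim for the new tests, and Theorem \ref{t5} does not say that their test can be improved while keeping those properties.
\end{itemize}

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma \ref{l1}}

The derivative $q'$ is integrable, so $q$ vanishes at $\pm\infty$. Write $\dot s=(q'/q)\{H(X^*)\mid V\}$. As $X^*$ and $C$ are independent given $V$,
\[
E(\dot s\mid V,C)=0,\qquad E\{\dot s\,1(X^*\ge t)\mid V,C\}=-q\{H(t)\mid V\}.
\]
The first identity gives (K1). The second gives, for bounded $m$,
\begin{align}
-E\{sY(t)\mid W\}&=E\big[1(C\ge t)\,q\{H(t)\mid V\}\,\big|\,W\big],\label{a1}\\
-E\{s(1-\delta)m(X,W)\}&=E\big[m(C,W)\,q\{H(C)\mid V\}\big].\label{a2}
\end{align}
Equation (\ref{a2}) gives (K3), and (\ref{a1}) gives $A_s\ge0$. Furthermore,
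\[
dF_k(t)=E\big[k(W)1(C\ge t)\,q\{H(t)\mid V\}\big]\,dH(t)=-E\{s\,k(W)Y(t)\}\,dH(t).
\]
Taking $k=1$ shows that $dF=A_s\,dH$. Hence $A_s>0$ $F$-almost everywhere, and (K2) follows on dividing the two identities.

By (K1) and (K3), $E(\delta s)=-E\{(1-\delta)s\}\ge0$. By (K2),
\begin{equation}\label{drift}
E(Ms)=E(\delta s)+\int A_se_r\,d\Lambda_*>0 .
\end{equation}
This includes $L$. For $M_S$, the integral is replaced by $\sum_z\int A_se_{1(Z=z)}\,d\Lambda_z>0$. \hfill$\Box$

\subsection{Proofs of Theorems \ref{t1} and \ref{t2}}

Let $\mathcal A_n$ be generated by all $(Z_i,I_i)$. Under $H_0$, given $\mathcal A_n$, the $O_i$'s are independent with laws $P(\cdot\mid Z_i)$.

Let $\tilde\psi_i$ be $\psi(O_i)$ minus the sample mean of its stratum, and put $\Delta_i=\hat\psi_i^\circ-\tilde\psi_i$. Centring is an orthogonal projection, so $\|\Delta\|_n=o_p(1)$. Condition on $\mathcal A_n$ and on the unordered observations of each stratum. Within a stratum, the $\Delta_i$'s are then a uniformly random permutation of fixed numbers with sum zero. So $\sum\eps_i\Delta_i$ has conditional mean zero and conditional variance at most $2\sum\Delta_i^2=o_p(n)$. By (D0),
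\[
\sum_i\eps_i\{\psi^\circ(O_i)-\tilde\psi_i\}=\sum_zD_n(z)\,O_p(n^{-1/2})=o_p(n^{1/2}).
\]
Since $\|\hat\psi^\circ\|_n\to\|\psi^\circ\|$ in probability, the expansion of $T$ follows. Lindeberg's theorem, applied given $\mathcal A_n$, shows that $n^{-1/2}\sum\eps_i\{\psi^\circ(O_i),s(O_i)\}$ is asymptotically normal with the covariance matrix of $(\psi^\circ,s)$.

Because $E\int\{(\sqrt q)'\}^2<\infty$, the location family $q(\cdot+\vartheta\mid V)$ is differentiable in quadratic mean, with score $\dot s$. The induced family of laws of $O$ is then differentiable in quadratic mean with score $s$ (van der Vaart, 1998, Lemma 25.34). The law of the $(Z_i,I_i)$'s does not depend on $\theta$. Apply the standard likelihood expansion (van der Vaart, 1998, Theorem 7.2) in each combination of stratum and arm, with $\vartheta=\pm\gamma/(2\sqrt n)$. Summing, the log-likelihood ratio of the trial is
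\begin{equation}\label{lan}
\frac{\gamma}{2\sqrt n}\sum_{i=1}^n\eps_is(O_i)-\frac{\gamma^2}{8}\|s\|^2+o_p(1).
\end{equation}
The alternatives are therefore contiguous. Le Cam's third lemma and the identity $E(\psi^\circ s)=E(\psi s)$ complete the proof of Theorem \ref{t1}.

For Theorem \ref{t2}, note that $n^{-1}\sum_lY_l(t)\hat r_l$ converges uniformly to $E\{rY(t)\}$, which is monotone and bounded away from zero on $[0,\tau]$. The Glivenko--Cantelli theorem then shows that $\hat L$, $\hat M$ and $\hat R$ converge uniformly to $L$, $M$ and $R$. The least squares residuals have as their limit the population residual of $\psi$ on $(B,R)$, which is non-zero and has mean zero given $Z$. Both $B$ and $R$ are orthogonal to $\K$, so this residual has the drift of $\psi$. Its variance is $1-\rho^2$ times that of the residual on $B$ alone. Now use (\ref{eff}). \hfill$\Box$

\subsection{Proof of Theorem \ref{t3}}

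Under (S), put $y(t\mid w)=\exp\{-\int_0^t(\lambda+\mu)\}$ and $f=\lambda y$. Both are uniformly Lipschitz on $[0,\tau]$ and bounded away from zero. Let $\mathcal H$ be the space of absolutely continuous functions $a$ on $[0,\tau]$ with $a(0)=0$, normed by $(\int a'^2)^{1/2}$. Let $\mathcal L$ be the $L^2$ space of the measure $\mu y\,dt\,dP_W$. For $(a,\sigma)\in\mathcal H\times\mathcal L$ define, at $t=X$ and $w=W$,
\[
S(a,\sigma)=\delta\Big\{\frac{(af)'}{f}+\frac{\sigma\mu}{\lambda}\Big\}-(1-\delta)1(X<\tau)\,\sigma-1(X=\tau)\,a\lambda .
\]
By (S), this is a bounded linear map into $L^2(P)$.

\begin{lemm}\label{l2}
Assume (S), and let $\psi\in\K$. There is a non-negative $a\in\mathcal H$ such that, for almost all $w$,
\begin{equation}\label{Q}
-E\{\psi Y(t)\mid W=w\}=a(t)f(t\mid w)\quad\text{for all }t\in[0,\tau].
\end{equation}
Moreover $\psi=S(a,\sigma)$, where $\sigma(t,w)=-\psi(t,0,w)\ge0$.
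\end{lemm}

\noindent\emph{Proof.} Let $Q(t,w)$ be the left side of (\ref{Q}). By (K1),
\begin{equation}\label{Q2}
Q(t,w)=\int_0^t\{\psi(u,1,w)\lambda+\psi(u,0,w)\mu\}\,y\,du .
\end{equation}
Hence $A_\psi=EQ(\cdot,W)$ belongs to $\mathcal H$. The density $F'(t)=Ef(t\mid W)$ is Lipschitz and bounded away from zero, so $a=A_\psi/F'$ is a non-negative element of $\mathcal H$. Also $e_k(t)=E\{k(W)f(t\mid W)\}/F'(t)$. Applying (K2) to a countable determining class of functions $k$ gives $Q(t,W)=a(t)f(t\mid W)$ almost surely, for almost all $t$. Fubini's theorem and continuity in $t$ give (\ref{Q}). Differentiating (\ref{Q2}) determines $\psi(t,1,w)$, and the relation $Q(\tau,w)=-\psi(\tau,0,w)y(\tau\mid w)$ determines $\psi(\tau,0,w)$. These are the values of $S(a,\sigma)$. \hfill$\Box$

\medskip
Let $\mathcal H_+$ be the set of continuously differentiable functions $a$ on $[0,\infty)$ such that $a(0)=0$, $a>0$ elsewhere, and $a$ and $a'$ are bounded. Their restrictions are dense among the non-negative elements of $\mathcal H$: shift slightly to the right, mollify, and add a small multiple of $1-e^{-t}$. For $a\in\mathcal H_+$, the function $H_a(t)=\int_1^tdu/a(u)$ maps $(0,\infty)$ onto $\mathbb R$.

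\medskip
\noindent\emph{Proof of (a).} One inclusion is Lemma \ref{l1}. For the other, let $a\in\mathcal H_+$, and let $m(t,w)$ be measurable, bounded and bounded away from zero. We construct a model with score $S(a,am/y)$.

Given $W=w$, which we suppress, let $(X^*,C)$ have the following density $p(t,c)$. The dominating measure is Lebesgue measure in $t$, and Lebesgue measure on $(0,\tau)$ plus a unit mass at $\tau$ in $c$. For $c<\tau$ and a constant $\eta>0$, put
\[
p(t,c)=\mu(c)m(c)\times
\begin{cases}
\exp\{-(c-t)/\eta\},&0<t\le c,\\
\exp\{-(t-c)m(c)/y(c)\},&t>c .
\end{cases}
\]
For $c=\tau$, put
\[
p(t,\tau)=
\begin{cases}
f(t)-\int_t^\tau p(t,c)\,dc,&0<t\le\tau,\\
f(\tau)\exp\{-\lambda(\tau)(t-\tau)\},&t>\tau .
\end{cases}
\]
The subtracted integral is uniformly Lipschitz in $t$ and is at most $\eta\sup(\mu m)$. For small $\eta$, therefore, $p(t,\tau)$ is bounded away from zero for $t\le\tau$.

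Under this law, observed failures have sub-density $f$. Censorings before $\tau$ have sub-density $\int_c^\infty p(t,c)\,dt=\mu(c)y(c)$, and the mass at $X=\tau$ is $y(\tau)$. So $p$ is a probability density and the null law is $P$.

Take $V=(C,W)$ and $H=H_a$. Then $q\{H(t)\mid V\}$ equals $a(t)p(t,C)$ divided by the density of $C$ given $W$. Wherever that density is positive, $\log p(t,c)$ is uniformly Lipschitz in $t$. Hence $q'/q=a'+a\,\partial_t\log p$ is bounded, and we have a time-scale model. By (\ref{a1}), its score $s$ satisfies (\ref{Q}) with this $a$. By (\ref{a2}),
\[
-s(c,0,w)\,\mu(c)y(c)=a(c)p(c,c)=a(c)\mu(c)m(c).
\]
Lemma \ref{l2} now gives $s=S(a,am/y)$.

Finally, let $S(a_0,\sigma)$ be any element of $\K$. Approximate $a_0$ by some $a\in\mathcal H_+$, and let $m_l$ be $\sigma y/a$ truncated to $[1/l,l]$. Then $am_l/y\to\sigma$ in $\mathcal L$, by dominated convergence. Continuity of $S$ proves (a). \hfill$\Box$

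\medskip
The next lemma is a form of the Neyman--Pearson uniqueness argument.

\begin{lemm}\label{l3}
Let $\|\psi\|=1$ and $E(\psi\mid Z)=0$, and let $\Gamma_n^*$ be the indicator of $|n^{-1/2}\sum\eps_i\psi(O_i)|>z_{\alpha/2}$. Let $s_l$ be scores of time-scale models with null law $P$ such that $s_l/\|s_l\|\to\psi$. Suppose that a valid test $\Gamma_n\in[0,1]$ has limiting power at least that of $\Gamma_n^*$ in all these models, for all $\gamma$. Then $E|\Gamma_n-\Gamma_n^*|\to0$ under $H_0$. Consequently the two tests have the same limiting power in every time-scale model with null law $P$.
\end{lemm}

\noindent\emph{Proof.} Fix $l$, and let $\ell_n$ be the average of the two likelihood ratios at $\gamma=\pm2/\|s_l\|$. By (\ref{lan}), $\ell_n$ converges in law to $e^{-1/2}\cosh G_l$, jointly with the convergence of $n^{-1/2}\sum\eps_i\psi(O_i)$ to $G$. Here $G$ and $G_l$ are jointly standard normal, and their correlation tends to one as $l\to\infty$. By contiguity, $\ell_n$ is uniformly integrable.

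Put $c=e^{-1/2}\cosh z_{\alpha/2}$. The assumptions on level and power give
\[
\limsup_nE\{(\Gamma_n^*-\Gamma_n)(\ell_n-c)\}\le0 .
\]
Pointwise,
\[
|\Gamma_n^*-\Gamma_n|\,|\ell_n-c|\le(\Gamma_n^*-\Gamma_n)(\ell_n-c)+2|\ell_n-c|\,1\{\Gamma_n^*\ne1(\ell_n>c)\}.
\]
The expectation of the last term converges to a number $\zeta_l$, and $\zeta_l\to0$ as $l\to\infty$. For each $\eta>0$, therefore,
\[
\limsup_nE|\Gamma_n^*-\Gamma_n|\le\zeta_l/\eta+{\rm pr}\big(|e^{-1/2}\cosh G-c|\le\eta\big).
\]
Let $l\to\infty$ and then $\eta\to0$. The last assertion follows from contiguity. \hfill$\Box$

\medskip
\noindent\emph{Proof of (b).} If $\psi^\circ\in\K$, then (a), Theorem \ref{t1} and Lemma \ref{l3} show that the test is admissible.

For the converse, let $\psi^*$ be the projection of $\psi^\circ$ onto $\K$. Since $\K$ is a closed convex cone,
\begin{equation}\label{proj}
E(\psi^*s)\ge E(\psi^\circ s)\ \ \text{for all }s\in\K,\qquad
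\|\psi^\circ\|^2=\|\psi^*\|^2+\|\psi^\circ-\psi^*\|^2 .
\end{equation}
As $\psi$ is directional, $\psi^*\ne0$. If $\psi^\circ\notin\K$, then (\ref{proj}) and (\ref{eff}) show that the score test based on the fixed function $\psi^*$ has strictly larger efficacy in every model. \hfill$\Box$

\medskip
Part (c) rests on the following lemma. It uses an infinitely divisible frailty, as in Hougaard (1986) and Aalen (1992), with a L\'evy measure chosen to produce a prescribed time scale.

\begin{lemm}\label{l4}
Consider a model (\ref{omit}) with $\Lambda_0(t)=t$, and let $a\in\mathcal H_+$. For each $\omega>0$ there is a Cox model with one further omitted covariate that has the same law of $(X^*,C,V)$. Its score satisfies (\ref{a1}) and (\ref{a2}) with $q\{H(t)\mid V\}$ replaced by $\omega a_\omega(t)\varrho e^{-\varrho t}$. The function $a_\omega$ depends only on $a$ and $\omega$, and $a_\omega\to a$ in $\mathcal H$ as $\omega\to0$.
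\end{lemm}

\noindent\emph{Proof.} Let $\kappa=H_a^{-1}$. Then $\kappa'=a(\kappa)$ and $\kappa''=a'(\kappa)\kappa'$ are bounded and continuous. Let $\xi$ have distribution function $\exp(-e^{-u})$, and put $\kappa_\omega(u)=E\kappa(u+\omega\xi)$. This is a twice continuously differentiable increasing bijection from $\mathbb R$ to $(0,\infty)$.

Given $V$, and independently of $C$, let $\{u_l\}$ be a Poisson process on $\mathbb R$ with intensity $\varrho\,\omega\kappa'(\omega u)\,du$. Put $\tilde\varrho=\sum_le^{-u_l}$. For $x>0$ we have $1-\exp(-xe^{-u})={\rm pr}(u\le\log x+\xi)$. The Laplace functional of the process therefore gives
\[
E(e^{-x\tilde\varrho}\mid V)=\exp\{-\varrho\,\kappa_\omega(\omega\log x)\}.
\]
Letting $x\to0$ and $x\to\infty$ shows that $0<\tilde\varrho<\infty$ almost surely.

Given $(V,\tilde\varrho,C)$, let $X^*$ have cumulative hazard $\tilde\varrho\exp\{\kappa_\omega^{-1}(t)/\omega\}$. Given $(V,C)$ it then has survival function $e^{-\varrho t}$, as required. The time scale of this Cox model is $H=\kappa_\omega^{-1}/\omega$, so
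\[
1/H'=\omega a_\omega,\qquad a_\omega=\kappa_\omega'\circ\kappa_\omega^{-1}.
\]
Averaging the Gumbel density over $\tilde\varrho$ gives the continuous density of $H(X^*)$ given $(V,C)$. Its value at $H(t)$ is $\omega a_\omega(t)\varrho e^{-\varrho t}$. This proves the assertion about (\ref{a1}) and (\ref{a2}).

Finally, $a_\omega(0+)=0$ by dominated convergence, and $a_\omega'=(\kappa_\omega''/\kappa_\omega')\circ\kappa_\omega^{-1}$ is bounded by $\sup|a'|$. As $\omega\to0$, $\kappa_\omega$ and its first two derivatives converge locally uniformly to those of $\kappa$. Hence $a_\omega'\to a'$ pointwise on $(0,\infty)$, and so in $L^2[0,\tau]$. \hfill$\Box$

\medskip
\noindent\emph{Proof of (c).} Here $\mu=0$, so every element of $\K$ has the form $S(a,0)$ with $a\ge0$. Also $f(t\mid W)=E(\varrho e^{-\varrho t}\mid W)$. By Lemmas \ref{l2} and \ref{l4}, the model of Lemma \ref{l4} has score $\omega S(a_\omega,0)$. Positive multiples of these scores are thus dense in $\K$, and the proof of (b) applies without change. \hfill$\Box$

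\subsection{Proof of Theorem \ref{t4}}

We first verify that
\begin{equation}\label{dual}
\K=\{\psi: E(\psi\phi)\ge0\ \text{for all }\phi\in\D\}.
\end{equation}
The first, third and fourth families in (\ref{dict}) are equivalent to (K1), $A_\psi\ge0$ and (K3), respectively. The second family requires that
\[
\int_0^uE\{\psi k(W)Y(t)\}\,dF(t)+\int_0^uA_\psi\,dF_k=0
\]
for all $u$ and all $k=1(\cdot\le w)$. For fixed $u$, the left side is the integral of $k$ against a finite signed measure on $\mathbb R^d$. It therefore vanishes for all bounded $k$. Varying $u$ gives the identity in (K2), and the converse is immediate.

Let $\G$ be the closed convex cone generated by $\D$. By (\ref{dual}), $\K$ is the polar cone of $-\G$. Moreau's decomposition then shows that $\psi^*$ is the point of least norm in $\psi+\G$. Hence
\begin{equation}\label{pyth}
\|\psi+g-\psi^*\|^2\le\|\psi+g\|^2-\|\psi^*\|^2\qquad(g\in\G).
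\end{equation}

Let $\G_n$ be the set of finite combinations of members of $\D$ with non-negative coefficients summing to at most $b_n$. The sets $\G_n$ exhaust a dense subset of $\G$, so $\inf_{g\in\G_n}\|\psi+g\|\to\|\psi^*\|$. Each $g\in\G_n$ has an empirical counterpart $\hat g$, and
\[
\sup_{g\in\G_n}\|\hat g-g\|_\infty=O_p(b_nn^{-1/2}).
\]

The members of $\D$ are bounded by one. They are built, by a fixed number of sums and products, from indicators of rectangles and monotone functions of $X$ with values in $[0,1]$. So $\D$ has a finite uniform entropy integral. The same holds for the products of two members of $\D$, and for the products of members of $\D$ with a fixed $h\in L^2(P)$. These classes are therefore Donsker (van der Vaart and Wellner, 1996, Sections 2.5--2.7 and 2.10). For each fixed $h\in L^2(P)$ it follows that
\begin{equation}\label{unif}
\sup_{g\in\G_n}\big|\,\|h+g\|_n^2-\|h+g\|^2\big|=o_p(1)+O_p(b_n^2n^{-1/2})=o_p(1).
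\end{equation}

Suppose first that the program is run with $\psi(O_i)$ in place of $\hat\psi_i$, and let $\psi+\hat g_n$ be its solution. By (\ref{unif}) with $h=\psi$, we have $\|\psi+g_n\|\to\|\psi^*\|$ in probability. Then (\ref{pyth}) gives $\|\psi+g_n-\psi^*\|\to0$. By (\ref{unif}) with $h=\psi-\psi^*$, we obtain $\|\psi+\hat g_n-\psi^*\|_n\to0$.

The map from the input vector to the fitted vector is the identity minus a projection onto a closed convex set, and so it is non-expansive in $\|\cdot\|_n$. The same limit therefore holds when the input is $\hat\psi$. The fitted vector is unique, so $\hat\psi_i^*$ depends only on $O_i$ and the unordered sample.

Functions of $W$ and multiples of $R$ are orthogonal to $\K$. Adding them changes neither the drift nor the projection. Thus $\psi_1^\circ$ is directional and has projection $\psi^*$. Applying (\ref{proj}) to $\psi_1^\circ$ gives $\psi^*\neq0$ and (\ref{gain}). Validity follows from Theorem \ref{t1}, and (c) follows from Theorem \ref{t3}(b). \hfill$\Box$

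\subsection{Proof of Theorem \ref{t5}}

We can write $\{M-k(W)\}^\circ=M-\tilde k(W)$, where $\tilde k=k^\circ+E(M\mid Z)$ has mean zero. Suppose that $\psi=M-\tilde k$ belongs to $\K$, and let $a$ be as in Lemma \ref{l2}.

\emph{Step 1: $\tilde k=0$.} By (\ref{Q}) and (\ref{Q2}), for almost all $w$,
\[
a(t)f(t\mid w)=\int_0^t\big[\lambda-\{\tilde k(w)+r\Lambda_*\}(\lambda+\mu)\big]\,y\,du .
\]
As $t\downarrow0$, this gives
\[
\frac{a(t)}t=1-\tilde k(w)\,\frac{t^{-1}\int_0^t(\lambda+\mu)\,du}{\lambda(0\mid w)}+o(1),
\]
and the fraction on the right has lower limit at least one. If $\tilde k(w)>0$, then $\limsup a(t)/t<1$. If $\tilde k(w)<0$, then $\liminf a(t)/t>1$. The function $a$ does not depend on $w$, so $\tilde k$ cannot take both signs with positive probability. As its mean is zero, $\tilde k=0$.

\emph{Step 2: the working model is correct.} Put
\[
\Psi(t,w)=\int_t^\tau(\lambda-r\lambda_*)\,y\,du .
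\]
Direct calculation gives $-E\{MY(t)\mid W=w\}=r\Lambda_*(t)y(t\mid w)-\Psi(t,w)$. By (\ref{Q}),
\begin{equation}\label{Psi}
\Psi=(r\Lambda_*-a\lambda)\,y .
\end{equation}
The definition of $\Lambda_*$ says that $E\Psi(t,W)=0$ for all $t$. Taking expectations in (\ref{Psi}) therefore yields $\Lambda_*E(rY)=aF'$, that is, $a=\Lambda_*/\lambda_*$. Substituting this in (\ref{Psi}) gives
\[
\Psi=-a(\lambda-r\lambda_*)\,y=\frac{\Lambda_*}{\lambda_*}\,\partial_t\Psi .
\]
Hence $\Psi/\Lambda_*$ is constant in $t$ on $(0,\tau]$. It vanishes at $\tau$, so $\Psi\equiv0$ and $\lambda=r\lambda_*$. It follows that $E(M\mid W)=0$, and then $k^\circ=0$ by Step 1.

Conversely, if $\lambda=r\lambda_*$, then $M$ is the score of the Cox model with $V=W$, and so it lies in $\K$. Theorem \ref{t3}(b) now gives (a). Taking $x\equiv0$ gives (b).

For (c), note that $E(M_S\mid Z)=0$. If $M_S\in\K$, apply Step 2 within each stratum, with $r=1$ and the same function $a$. This shows that $\lambda(t\mid W)=\Lambda_Z'(t)$, and that $\Lambda_z'/\Lambda_z=1/a$ for every $z$. The $\Lambda_z$ are thus proportional. Conversely, if $\lambda(t\mid W)$ has the stated product form, then $M_S$ is the score of a Cox model and lies in $\K$.

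The last assertion of the theorem follows from Theorem \ref{t4}. \hfill$\Box$

\subsection{Proof of Theorem \ref{t6}}

Change the time variable so that $\Lambda_*(t)=\Lambda_0(t)=t$, and put $\bar r(t)=E(r\mid X\ge t)$. Then
\[
d\Lambda=\bar r\,dt,\qquad e_r(t)=\frac{E\{r^2Y(t)\}}{E\{rY(t)\}}=\bar r(t)\{1+v(t)\}.
\]
Both $L$ and $M$ are martingale residuals, so $\|L\|^2=\|M\|^2=E\delta$. The $\ARE$ of a score test with limit $\psi$ is the squared cosine of the angle between $\psi^\circ$ and $M$.

\medskip
\noindent\emph{Proof of (a).} From (\ref{R}),
\[
L-R=M+\Upsilon,\qquad \Upsilon=\int_0^Xv(t)\,d\Lambda(t).
\]
The limiting score of $T_{RL}$ has the same drift as $M+\Upsilon-E\Upsilon$, and its norm is no larger. The squared sine of the angle between $M+\Upsilon-E\Upsilon$ and $M$ is at most $\var(\Upsilon)/E\delta$. Hence
\[
1-\ARE(T_{RL})\le v^2\,E\{\Lambda(X)^2\}/E\delta .
\]
Now $E\{\Lambda(X)^2\}=2\int\Lambda\,dF$. Also $EY(t)=e^{-\Lambda(t)}\bar G\{\Lambda(t)\}$ for a non-increasing function $\bar G$, which we extend by zero beyond $\Lambda(\tau)$. Therefore
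\[
\int(\Lambda-1)\,dF=\int_0^\infty(u-1)e^{-u}\bar G(u)\,du\le\bar G(1)\int_0^\infty(u-1)e^{-u}\,du=0 .
\]
So $E\{\Lambda(X)^2\}\le2E\delta$, which proves the bound. For $T^*$, use (\ref{gain}).

\medskip
\noindent\emph{Proof of (b).} Let $s$ be the score of the model in Lemma \ref{l4}, with $V=W$ and $\varrho=r$. By (\ref{a1}), (\ref{a2}) and (\ref{drift}),
\[
A_s(t)=\omega a_\omega(t)E\{rY(t)\},\qquad E(Ls)\ge E(\delta s)\ge\omega a_\omega(\tau)E\{rY(\tau)\},
\]
and
\[
E(Ms)-E(Ls)=\int A_s(t)v(t)\,d\Lambda(t)\le v\,\omega\,(\sup r)^2\int_0^\tau a_\omega(t)\,dt .
\]
Let $\eta>0$. Choose $a\in\mathcal H_+$ with $a(\tau)=1$ and with $\int_0^\tau a$ small, and then choose $\omega$ small. This gives
\begin{equation}\label{late}
0<E(Ms)\le(1+\eta v)\,E(Ls).
\end{equation}
On the other hand, $\|L^\circ\|^2=E\delta-\var\{E(L\mid Z)\}<\|M\|^2$. For small $\eta$, therefore, $T_{CL}$ has larger efficacy than $T_{CS}$ in this model. By Lemma \ref{l3} with $s_l=M$, a valid test with the power of $T_{CS}$ in the true model has the power of $T_{CS}$ in this model too.

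\medskip
\noindent\emph{Proof of (c).} Let $p$ be the value of $E\delta$ at $b=0$, where it also equals $EX$. Uniformly in $t\le\tau$,
\[
\bar r(t)=1+O(b^2),\qquad v(t)=b^2\var(U)+O(|b|^3).
\]
In particular $v^2=O(b^4)$. It also follows that, uniformly in $O$,
\[
L=M+bUX+O(b^2),\qquad E(L\mid Z)=bUp+O(b^2),\qquad L^\circ=M+bU(X-p)+O(b^2).
\]
The null law is within total variation distance $O(|b|)$ of its value at $b=0$, under which $U$ is independent of $(X,\delta)$. Hence $E\{MU(X-p)\}=O(|b|)$. The squared sine of the angle between $L^\circ$ and $M$ is therefore $b^2\var(U)\var(X)/p+O(|b|^3)$.

For the lower bound, note that
\[
\|M\|/\|L^\circ\|=1+\tfrac12\,p\,b^2\var(U)+O(|b|^3).
\]
Take $\eta=p/4$ in (\ref{late}). One choice of $a$ and $\omega$ serves for all small $b$, and for this choice $E(Ls)$ is bounded away from zero. So there is a $c_1>0$ such that, for all small $b$,
\[
\frac{E(Ls)}{\|L^\circ\|}-\frac{E(Ms)}{\|M\|}\ge c_1b^2 .
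\]
Consider a score test that is at least as efficient as $T_{CL}$ in this Cox model with omitted covariates. Normalize its limit so that $\psi=\psi^\circ$, $\|\psi\|=1$ and $E(\psi M)\ge0$. Then $|E(\psi s)|\ge E(Ls)/\|L^\circ\|$. Since $\|s\|\le1$, we obtain $\big\|\psi-M/\|M\|\big\|\ge c_1b^2$. With $\chi=E(\psi M)/\|M\|\in[0,1]$,
\[
1-\ARE=1-\chi^2\ge1-\chi=\tfrac12\big\|\psi-M/\|M\|\big\|^2\ge\tfrac12c_1^2b^4 .
\]
This completes the proof. \hfill$\Box$

\section*{References}
\begin{description}\small
\item Aalen, O. O. (1992) Modelling heterogeneity in survival analysis by the compound Poisson distribution. \emph{Ann. Appl. Probab.}, 2, 951--972.
\item Athey, S., Bickel, P. J., Chen, A., Imbens, G. W. and Pollmann, M. (2023) Semi-parametric estimation of treatment effects in randomised experiments. \emph{J. R. Statist. Soc.} B, 85, 1615--1638.
\item Bugni, F. A., Canay, I. A. and Shaikh, A. M. (2018) Inference under covariate-adaptive randomization. \emph{J. Am. Statist. Ass.}, 113, 1784--1796.
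\item Dandl, S. and Hothorn, T. (2025) Nonparanormal adjusted marginal inference. arXiv:2503.01657.
\item DiRienzo, A. G. and Lagakos, S. W. (2001) Effects of model misspecification on tests of no randomized treatment effect arising from Cox's proportional hazards model. \emph{J. R. Statist. Soc.} B, 63, 745--757.
\item Eaton, M. L. (1970) A complete class theorem for multidimensional one-sided alternatives. \emph{Ann. Math. Statist.}, 41, 1884--1888.
\item Gail, M. H., Tan, W. Y. and Piantadosi, S. (1988) Tests for no treatment effect in randomized clinical trials. \emph{Biometrika}, 75, 57--64.
\item Hougaard, P. (1986) Survival models for heterogeneous populations derived from stable distributions. \emph{Biometrika}, 73, 387--396.
\item Hu, F. and Zhang, L.-X. (2020) On the theory of covariate-adaptive designs. arXiv:2004.02994.
\item Kong, F. H. and Slud, E. (1997) Robust covariate-adjusted logrank tests. \emph{Biometrika}, 84, 847--862.
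\item Krotka, P. and Magirr, D. (2026) Finite-sample correction for the covariate-adjusted log-rank test. arXiv:2608.10923.
\item Lagakos, S. W. and Schoenfeld, D. A. (1984) Properties of proportional-hazards score tests under misspecified regression models. \emph{Biometrics}, 40, 1037--1048.
\item Lin, D. Y. and Wei, L. J. (1989) The robust inference for the Cox proportional hazards model. \emph{J. Am. Statist. Ass.}, 84, 1074--1078.
\item Lu, X. and Tsiatis, A. A. (2008) Improving the efficiency of the log-rank test using auxiliary covariates. \emph{Biometrika}, 95, 679--694.
\item Robins, J. M. and Tsiatis, A. A. (1991) Correcting for non-compliance in randomized trials using rank preserving structural failure time models. \emph{Communs Statist. Theory Meth.}, 20, 2609--2631.
\item Struthers, C. A. and Kalbfleisch, J. D. (1986) Misspecified proportional hazard models. \emph{Biometrika}, 73, 363--369.
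\item van der Laan, M. J. (2017) A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. \emph{Int. J. Biostatist.}, 13.
\item van der Vaart, A. W. (1998) \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996) \emph{Weak Convergence and Empirical Processes}. Springer.
\item Ye, T. and Shao, J. (2020) Robust tests for treatment effect in survival analysis under covariate-adaptive randomization. \emph{J. R. Statist. Soc.} B, 82, 1301--1323. arXiv:1811.07232.
\item Ye, T., Shao, J. and Yi, Y. (2024) Covariate-adjusted log-rank test: guaranteed efficiency gain and universal applicability. \emph{Biometrika}, 111, 691--705.
\item Zhang, B., Chen, Y., Du, Y. and Wang, T. (2026) Bridging balancing weights and augmentation in covariate-adjusted analyses with time-to-event endpoints: theory and practical recommendations. arXiv:2608.06774.
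\item Zhou, J., Liu, Q., Mo, M. and Xia, A. (2026) Improving power in randomized controlled trials with time-to-event endpoints: a risk-free approach. arXiv:2605.27711.
\end{description}

\end{document}
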